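# Stochastic Portfolio Optimization beyond Log Utility: Sharp Thresholds under Sublinear Mean Reversion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pang's infinite horizon investment and consumption model is considered. The stock price is a geometric Brownian motion, the interest rate is a diffusion with Lipschitz drift and constant volatility, and the two have correlation $\rho$. For log utility, the optimal policy is myopic and the value does not depend on $\rho$. We determine how far these two facts extend to other utilities when the interest rate has a restoring drift of order $|r|^p$, $0\le p<1$. The log-optimal policy attains a fixed fraction of the value, simultaneously for all nonnegative nondecreasing utilities, if and only if $p\le 1/3$ when $\rho\ne0$, and if and only if $p\le 3/5$ when $\rho=0$. The class of such utilities with finite value is independent of $\rho$ if and only if $p=0$. Beyond each threshold, counterexamples are constructed whose relative risk aversion is uniformly as close to 1 as desired. For Brownian and linearly explosive interest rates, explicit tests for finite value are given.

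**Keywords:** Portfolio optimization, log-optimal policy, stochastic interest rate, well-posedness, heavy tails.

## 1 Introduction

In Merton's problem, an investor divides wealth between a bank account and a stock, and consumes so as to maximize expected discounted utility. Pang [P] studied this problem for log utility when the interest rate solves $dr_t=f(r_t)dt+\sigma_2d\tilde w_t$ and has correlation $\rho$ with the stock. He showed that it is optimal to hold the myopic portfolio and to consume a constant fraction of wealth, and that $\rho$ affects neither the policy nor the value. The rate need not be mean-reverting. Apart from regularity, it is enough that $f'\le c_1$ and that the discount rate satisfies $\beta>2c_1$.

Pang points out that the irrelevance of $\rho$ is lost for power utility. However, when the mean reversion is weaker than linear, every utility $c^\gamma$ with $\gamma>0$ has infinite value (Lemma 3.3). The boundary between finite and infinite value then lies below all powers, where homogeneity is not available. We ask whether the conclusions of [P] survive up to that boundary.

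The answer depends on the strength of the restoring drift. A typical example is
$$f(r)=-r(1+r^2)^{(p-1)/2},\qquad 0\le p<1. \tag{1.1}$$
This rate is ergodic and satisfies the assumptions of [P] for every $\beta>0$. For it, our results are as follows, where "utility" means any nonnegative nondecreasing function.

| Property | Holds if and only if |
|---|---|
| The class of utilities with finite value is the same for all $\rho$ | $p=0$ |
| For $\rho\neq0$, the log-optimal policy attains a fixed fraction of the value for all utilities at once | $p\le 1/3$ |
| The same, for $\rho=0$ | $p\le 3/5$ |

Beyond the last two thresholds there is a smooth concave utility, with relative risk aversion as close to 1 as desired, for which the log-optimal policy has finite expected utility while the value is infinite. Arbitrarily small changes of leverage already give arbitrarily large expected utility. For $p>0$ and any $\rho_1<\rho_2$, a utility of the same kind has infinite value at $\rho_1$ and finite value at $\rho_2$.

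Several lines of work are related to ours. The log utility problem is solved in general markets by Goll and Kallsen [GK]. The inequality (2.6) below is the numéraire property of its solution; see Bell and Cover [BC] and, for consumption streams, Kardaras [K]. Samuelson [S] stressed that the log-optimal policy can be poor for other utilities, and in Pham [Ph] the probability of unusually high growth is maximized by power utility portfolios. Guasoni, Muhle-Karbe and Xing [GMX] prove near-optimality of the log-optimal portfolio for terminal wealth at long horizons, when marginal utility is asymptotic to $1/x$. Our positive results make no assumption on the growth of the utility. They compare expected utilities, whereas [GMX] compares certainty equivalents.

For power utility, finiteness of the value is studied by Fleming and Pang [FP], by Gutekunst, Herdegen and Hobson [GHH], and in [AGHH]. Its dependence on correlation appears in Kim and Omberg [KO]. The duality theory for general utilities takes finiteness as a hypothesis; see Mostovyi [Mo]. Hoffmann and Rásonyi [HR] study exponential utility with sublinearly mean-reverting prices.

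Bazhba, Blanchet, Laeven and Zwart [BBLZ] obtain logarithmic tail asymptotics for time averages of diffusions with sublinear drift. The scales in Section 3 are theirs in the power case. The idea that a heavy tail can be insensitive to shifts of a given size comes from queueing theory [AKS, JMZ]. Logarithmic asymptotics do not suffice here, because we must compare tails up to constant factors. We do this by inserting and deleting loops in the interest rate path (Lemmas 3.1 and 4.1). To our knowledge, the comparison for all utilities and the three thresholds are new.

The problem is formulated in Section 2. Section 3 studies the tail of log-optimal consumption. Section 4 gives the upper bounds for the value function, and Section 5 the matching lower bounds and counterexamples. Two linear drifts are treated explicitly in Section 6, and open questions are listed in Section 7.

## 2 Problem Formulation

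Let $(\tilde w,\hat w)$ be a standard 2-dimensional Brownian motion on a filtered probability space. For $|\rho|\le1$ put $\bar\rho=\sqrt{1-\rho^2}$ and $w_1=\rho\tilde w+\bar\rho\hat w$. The stock price and the interest rate satisfy
$$dP_t=P_t[b\,dt+\sigma_1dw_{1,t}],\qquad dr_t=f(r_t)dt+\sigma_2d\tilde w_t. \tag{2.1}$$
Here $b,\sigma_1,\sigma_2>0$, the initial rate $r_0$ is fixed, and $f$ is globally Lipschitz. Put $\theta(y)=(b-y)/\sigma_1$ and $\theta_t=\theta(r_t)$.

A policy consists of the amount $\pi_t$ held in the stock and the consumption rate $C_t\ge0$. Both are progressively measurable, and $\pi^2+C$ is locally integrable a.s. The policy is admissible if the wealth
$$dx_t=[r_tx_t+(b-r_t)\pi_t-C_t]dt+\sigma_1\pi_tdw_{1,t},\qquad x_0=x>0,$$
stays nonnegative. Let $\beta>0$, and let $\tau$ be an independent exponential time with rate $\beta$. The objective and the value are
$$J_U(C)=\beta^{-1}EU(C_\tau)=E\int_0^\infty e^{-\beta t}U(C_t)dt,\qquad V_U=\sup_CJ_U(C). \tag{2.2}$$
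We set $J_U(C)=-\infty$ if $EU(C_\tau)^-=\infty$. Let $\mathcal U$ be the class of nondecreasing functions $U:[0,\infty)\to[0,\infty)$. The counterexamples will have the following form.

**Definition 2.1** *Let $0<\epsilon_0<1$. A smooth function $U$ on $(0,\infty)$ with $U'>0$ is $\epsilon_0$-logarithmic if $-cU''(c)/U'(c)$ lies in $[1-\epsilon_0,1+\epsilon_0]$ for all $c$, and tends to 1 as $c\to0$ and as $c\to\infty$.*

Such a function is strictly concave and satisfies the Inada conditions.

Define
$$A_t=\int_0^t\theta_s^2ds,\qquad M_t=\int_0^t\theta_sdw_{1,s},\qquad D_t=\int_0^t\Big(r_s+\frac{\theta_s^2}2\Big)ds,$$
$$Z_t=D_t+M_t,\qquad Y_t=Z_t-\beta t.$$
Replacing $U(c)$ by $U(\beta xc)$, we assume from now on that $\beta x=1$.

The optimal policy of [P] invests the fraction $u_t^*=\theta_t/\sigma_1$ of wealth in the stock and consumes at rate $\beta x_t$. Let $C^*$ be its consumption, and let $C^\epsilon$ be the consumption when $u^*$ is replaced by $(1+\epsilon)u^*$. By Ito's rule,
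$$\log C_t^*=Y_t,\qquad \log C^\epsilon_t=Y_t+\epsilon M_t-\tfrac12\epsilon^2A_t. \tag{2.3}$$
We will compare the tails
$$F(L)=P(Y_\tau>L),\qquad G(L)=\sup_CP(\log C_\tau>L).$$
The level sets of any $U\in\mathcal U$ are half-lines, and indicators of half-lines belong to $\mathcal U$. Hence
$$G\le KF\text{ on }\mathbf R\quad\Longleftrightarrow\quad V_U\le KJ_U(C^*)\text{ for all }U\in\mathcal U. \tag{2.4}$$
When $F>0$, such a $K$ exists as soon as $G/F$ is bounded for large $L$.

For every admissible policy,
$$x_te^{-Z_t}+\int_0^tC_se^{-Z_s}ds=x+\int_0^te^{-Z_s}(\sigma_1\pi_s-x_s\theta_s)dw_{1,s}. \tag{2.5}$$
This is a nonnegative local martingale, so
$$E[C_\tau/C^*_\tau]\le1. \tag{2.6}$$
Markov's inequality then gives
$$G(L)\le F(L-s)+e^{-s},\qquad s\ge0. \tag{2.7}$$

Throughout, $k$ and $K$ denote positive constants that may change from line to line. They may depend on the model, on $r_0$ and on constants fixed earlier, but not on $L$, $U$ or the policy. The symbol $\asymp$ means comparability up to such constants.

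**Definition 2.2** *A gauge is a continuous nondecreasing function $g:[0,\infty)\to[1,\infty)$ such that $y^{-p_0}g(y)$ is nonincreasing for some $p_0\in(0,1)$.*

We use two conditions on the drift, in which $g$ is a gauge:
$$f(y)\ge-Kg(y)\quad\text{for all large }y>0; \tag{H1}$$
$$kg(|y|)\le-\operatorname{sgn}(y)f(y)\le Kg(|y|)\quad\text{for all large }|y|. \tag{H2}$$
Condition (H1) is weaker and allows explosive rates. The drift (1.1) satisfies (H2) with $g(y)=\max(1,y)^p$.

For large $L$, define $R$, $\bar g$ and $\Psi$ by
$$R^3/g(R)=L,\qquad \bar g=g(R),\qquad \Psi=\Psi(L)=R\bar g.$$
All three are nondecreasing in $L$, and
$$\frac\Psi L=\frac{\bar g^2}{R^2}\downarrow0,\qquad \frac{\Psi}{L^{1/3}}=\bar g^{4/3},\qquad\frac{R^4}L=\Psi,\qquad \frac{\Psi^2}L=\frac{\bar g^3}R,\qquad\frac{\Psi^3}{L^2}=\frac{\bar g^5}{R^3}. \tag{2.8}$$

## 3 Properties of the Log-Optimal Consumption Process

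In this section $H$ is either $Y$ or $Z$. Write $F_H(L)=P(H_\tau>L)$, so that $F=F_Y\le F_Z$. We write $P_y$ when the rate starts from $y$.

The exponential martingale inequality gives
$$P\big(\sup_t(\pm M_t-aA_t)\ge z\big)\le e^{-2az},\qquad a,z>0. \tag{3.1}$$
Put $m=\inf_t(M_t+A_t/8)$. Since $r_t=b-\sigma_1\theta_t$, for every starting point we have
$$A_t/8-Kt+m\le H_t\le A_t+Kt+M_t,\qquad P(m\le-z)\le e^{-z/4}. \tag{3.2}$$
If $H_\tau>L$ and $A_\tau\le L/2$, then $K\tau>L/4$ or $M_\tau>A_\tau/4+L/8$. Thus
$$P(H_\tau>L,\ A_\tau\le L/2)\le2e^{-kL}. \tag{3.3}$$
Finally, define
$$\mathcal H\varphi=f\varphi'+\tfrac12\sigma_2^2(\varphi''+\varphi'^2).$$
If $\varphi'$ is locally Lipschitz, then $\exp(\varphi(r_t)-\int_0^t\mathcal H\varphi(r_s)ds)$ is a positive local martingale.

The first lemma needs only the Lipschitz property of $f$.

**Lemma 3.1** *There is $k_*>0$ with the following property. For every $\omega\in(0,1)$ there are $\delta,\lambda_0>0$ such that, for $0<\lambda<\lambda_0$ and $L\ge1$,*
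$$P(L<H_\tau\le L+\delta/\lambda)\le\omega F_H(L)+4e^{-k_*\lambda L}.$$

**Proof.** Let $\mathcal E$ be the event on the left. Put $y_0=\lambda^{-1/2}$, which exceeds $|r_0|$ for small $\lambda$. Let $S$ be the hitting time of the closed set
$$\Gamma=\{y:\ |y|\ge y_0,\ |f(y)|\le\sqrt\lambda\,|y|\}.$$
We cover $\mathcal E$ by three events. The constant $\delta$ is chosen first, and $\lambda_0$ afterwards.

*Case 1: $S\le\tau$.* Start the rate at $y\in\Gamma$, and put $h=1/(\lambda y^2)\le1$. The process $B_u=(r_{hu}-y)/\sqrt h$ has volatility $\sigma_2$. While $|B|\le1$, its drift is bounded by $1+\operatorname{Lip}(f)$.

With probability tending to 1 as $\delta\to0$, a Brownian motion has a zero in $[\delta^{1/2},\delta^{1/4}]$ and stays in $(-1,1)$ until time $\delta^{1/4}$. By Girsanov's theorem the same holds for $B$, uniformly in $y$ and $\lambda$.

Let $\eta=\inf\{t\ge h\delta^{1/2}:r_t=y\}$. On the event just described, $\eta\le h\delta^{1/4}$. For small $\delta$ and $\lambda$, the finite variation part of $H_\eta$ is then at least $kh\delta^{1/2}y^2\ge2\delta/\lambda$.

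Stop $M$ at time $h$, or earlier if $|B|$ reaches 1. The stopped martingale has second moment at most $Khy^2=K/\lambda$. By Doob's inequality, its modulus exceeds $\delta/\lambda$ with probability at most $K\lambda/\delta^2$. We can therefore arrange that
$$E_y[e^{-\beta\eta};\ H_\eta\ge\delta/\lambda]\ge1-\omega/2.$$
Since $r_\eta=y$ and $\tau$ is memoryless, it follows that
$$P_y(H_\tau>v+\delta/\lambda)\ge(1-\omega/2)P_y(H_\tau>v),\qquad v\in\mathbf R.$$
The strong Markov property at $S$ now gives $P(\mathcal E,\ S\le\tau)\le\frac\omega2F_H(L)$.

*Case 2: $|r_\tau|\ge y_0$.* By Gronwall's inequality, there is $t_0>0$ such that $P_y(|r_t|\ge|y|/2\text{ for }t\le t_0)\to1$ as $|y|\to\infty$. By (3.2),
$$\limsup_{|y|\to\infty}P_y(H_\tau\le\delta y^2)\le P(k\min(\tau,t_0)\le2\delta).$$
So we can arrange that $P_y(H_\tau\le\delta/\lambda)\le\omega/3$ for all $|y|\ge y_0$.

Let $T=\inf\{t:|r_t|\ge y_0,\ H_t\ge L\}$. Given $T\le\tau$, the event $H_\tau>L+\delta/\lambda$ has probability at least $1-\omega/3$. Hence
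$$P(\mathcal E,\ |r_\tau|\ge y_0)\le\tfrac\omega3P(T\le\tau)\le\tfrac\omega2F_H(L).$$

*Case 3: $S>\tau$ and $|r_\tau|<y_0$.* Let $I$ be the component of $\mathbf R\setminus\Gamma$ that contains $(-y_0,y_0)$. On each component of $I\setminus(-y_0,y_0)$ we have $|f(y)|>\sqrt\lambda|y|$, so $f$ has constant sign there. Define $\varphi$ on $I$ by $\varphi(0)=0$ and
$$\varphi'(y)=-\sigma_2^{-2}\sqrt\lambda\,\operatorname{sgn}(f(y))\,(|y|-y_0)^+.$$
Then
$$\mathcal H\varphi\le\frac{\sqrt\lambda}2-\frac{\lambda}{2\sigma_2^2}|y|(|y|-y_0)^+.$$
Considering $|y|\le2y_0$ and $|y|>2y_0$ separately, we get $\mathcal H\varphi+k\lambda\theta^2\le\beta/2$ on $I$, for small $k$ and $\lambda$. Since $\varphi=0$ on $(-y_0,y_0)$,
$$E[e^{k\lambda A_\tau};\ S>\tau,\ |r_\tau|<y_0]\le\int_0^\infty\beta e^{-\beta t/2}dt=2.$$
Together with (3.3), this bounds the last part of $\mathcal E$ by $2e^{-k\lambda L/2}+2e^{-kL}$. **Q.E.D.**

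**Lemma 3.2** *Suppose $\Lambda(L)\equiv-\log F_H(L)=o(L)$. Then, for large $L$ and all $z\ge0$,*
$$F_H(L-z)\le2e^{Kz\Lambda(L)/L}F_H(L). \tag{3.4}$$
*In addition, $F_H(L-z_L)/F_H(L)\to1$ whenever $0\le z_L=o(L/\Lambda(L))$.*

**Proof.** Apply Lemma 3.1 with $\lambda=4\Lambda(L)/(k_*L)$. For large $L$ and $L'\in[L/2,L]$, we have $4e^{-k_*\lambda L'}\le4F_H(L)^2\le\omega F_H(L')$. Thus
$$F_H(L'+\delta/\lambda)\ge(1-2\omega)F_H(L').$$
Since $\omega$ is arbitrary, the second assertion follows.

For $z\le L/2$, take $\omega=1/4$ and iterate $\lceil\lambda z/\delta\rceil$ times from $L'=L-z$. This gives (3.4). For $z>L/2$, the right side of (3.4) exceeds 1 when $K\ge2$. **Q.E.D.**

**Lemma 3.3** *Under (H1), $F(L)\ge e^{-K\Psi}$ for large $L$. In particular, Lemma 3.2 applies to $Y$ and $Z$, and $E(C_\tau^*)^\gamma=\infty$ for all $\gamma>0$.*

**Proof.** For large $L$ we have $f\ge-K_1\bar g$ on $[r_0-1,2R]$. Put
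$$T=R/\bar g\le R,\qquad a=(K_1+1)\bar g,\qquad \xi_t=\sigma_2\tilde w_t-at.$$
For a constant $n>3$, consider the event
$$\Omega_0=\{\xi_t>-1-t\text{ and }|\xi_t|<R/2\text{ for all }t\le nT\}.$$
Let $Q$ be the measure under which $\xi/\sigma_2$ is a Brownian motion on $[0,nT]$. Then $Q(\Omega_0)\ge k$ for large $L$. On $\Omega_0$,
$$\frac{dP}{dQ}=\exp\Big(-\frac{a\xi_{nT}}{\sigma_2^2}-\frac{a^2nT}{2\sigma_2^2}\Big)\ge e^{-K\Psi}.$$

We have $dr_t=(f(r_t)+a)dt+d\xi_t$, and this drift is at least $\bar g\ge1$ on $[r_0-1,2R]$. On $\Omega_0$, the rate therefore leaves $(r_0-1,2R)$ through $2R$, before time $3T$. It cannot fall back to $R$ before time $nT$, since that needs an increment of $\xi$ below $-R$. So $A_{nT}\ge(n-3)TR^2/(2\sigma_1^2)$, and we fix $n$ to make this at least $24L$.

If also $\tau\in[nT,nT+1]$ and $m>-L$, then $Y_\tau>L$ by (3.2). Hence $F(L)\ge e^{-K\Psi}-e^{-L/4}$. Since $\Psi=o(L)$, the lemma follows. **Q.E.D.**

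Now assume (H2). Let $\Phi$ be the even function with $\Phi(0)=0$, $\Phi'(y)=g(1)y$ on $[0,1]$ and $\Phi'(y)=g(y)$ for $y\ge1$. Its derivative is Lipschitz, because $g(y)/y$ is nonincreasing. By (H2), $f\Phi'\le K-kg(|y|)^2$. So there are small constants $\kappa,k_0>0$ such that
$$\max\{\mathcal H(\kappa\Phi),\mathcal H(2\kappa\Phi)\}\le\beta/4-k_0g(|y|)^2. \tag{3.5}$$

**Lemma 3.4** *Under (H2), $-\log F_H(L)\asymp\Psi$ for large $L$, and $EA_\tau<\infty$. Moreover, there is a constant $N$ such that*
$$P\Big(\tau>N\Psi\ \text{ or }\ \sup_{t\le\tau}|r_t|>NR\ \text{ or }\ A_\tau>NL\Big)=o(F(L)). \tag{3.6}$$

**Proof.** By (3.5), $\exp(\kappa\Phi(r_t)+k_0\int_0^tg(|r_s|)^2ds-\beta t/4)$ is a supermartingale. Therefore $E\exp(k_0\int_0^\tau g(|r_s|)^2ds)\le K$, and
$$P_y\big(\sup_{t\le\tau}|r_t|\ge y'\big)\le e^{-\kappa(\Phi(y')-\Phi(y))},\qquad y'\ge|y|. \tag{3.7}$$
For $n\ge2$ we have $\Phi(nR)\ge(n-1)\Psi$. For $|y|\le nR$ we have $\theta(y)^2\le Kn^2(L/\Psi)g(|y|)^2$. Thus
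$$P(A_\tau>uL)\le Ke^{-\kappa(n-1)\Psi}+Ke^{-ku\Psi/n^2},\qquad u>0.$$
Take $n=2$ and $u=1/2$. Since $\Psi\ge L^{1/3}$, we get $EA_\tau<\infty$. With (3.3) we also get $F_H(L)\le Ke^{-k\Psi}$, and Lemma 3.3 gives the opposite bound.

Taking $n$ large, then $u$ large, and using Lemma 3.3 again gives (3.6). **Q.E.D.**

Under (H2), we fix $K_0$ so large that Lemmas 3.2 and 3.4 give, for large $L$,
$$F_H(L-z)\le2e^{\lambda z}F_H(L)\quad(z\ge0),\qquad\text{where }\lambda=\lambda(L)\equiv K_0\Psi/L. \tag{3.8}$$

## 4 Upper Bounds for the Value Function

**Theorem 4.1** *Assume (H1), and let $\beta>0$ and $\rho\in[-1,1]$ be arbitrary.*

*(a) If $g(y)=O(y^{1/3})$, then $V_U\le KJ_U(C^*)$ for all $U\in\mathcal U$. If $g(y)=o(y^{1/3})$, then also $G(L)/F(L)\to1$ as $L\to\infty$.*

*(b) If $g$ is bounded, then for all $U\in\mathcal U$,*
$$V_U\asymp E\int_0^\infty e^{-\beta t}U(e^{A_t/2})dt. \tag{4.1}$$
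*In particular, whether $V_U$ is finite does not depend on $\rho$.*

**Proof.** (a) Let $\Lambda=-\log F$, and take $s=2\Lambda(L)$ in (2.7). Then $G(L)\le F(L-s)+F(L)^2$. By Lemma 3.3 and (2.8), $s\Lambda(L)/L\le K\bar g^3/R$. Both assertions follow from Lemma 3.2 and (2.4).

(b) Put $l=L^{1/3}$, so that $\Lambda(L)\le Kl$. By (3.1), outside an event of probability at most $e^{-\beta nl}+2e^{-2nl}$ we have
$$\tau\le nl,\qquad|M_\tau|\le A_\tau/l+nl^2.$$
Fix $n$ so that this probability is $o(F(L))$. Outside the event,
$$|Y_\tau-A_\tau/2|\le K\tau+\sigma_1\sqrt{\tau A_\tau}+|M_\tau|\le K(A_\tau/l+l^2).$$
It follows that
$$F(L+Kl^2)-o(F(L))\le P(A_\tau>2L)\le F(L-Kl^2)+o(F(L)).$$
By Lemma 3.2, both bounds are comparable to $F(L)$. With (a), the functions $F(L)$, $G(L)$ and $P(A_\tau>2L)$ are comparable for large $L$, hence on $\mathbf R$. Integrating over the level sets of $U$ gives (4.1). The law of $A$ does not involve $\rho$. **Q.E.D.**

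For $\rho=0$ the exponent $1/3$ can be raised. We first show that high consumption is reached so quickly that the difference $Z_\tau-Y_\tau=\beta\tau$ does not matter.

**Lemma 4.1** *Assume (H2) and $\rho=0$. Then $F_Z(L)\le KF(L)$ for large $L$.*

**Proof.** *Step 1: loops at a level $y$.* For $|y|\le\alpha R$ with $\alpha<1$, the gauge property gives $g(|y|)\ge\bar g(|y|/R)^{p_0}$. Hence $\lambda y^2\le K_0\alpha^{2-2p_0}g(|y|)^2$. Fix $\alpha$ so small that, for large $L$,
$$\lambda\Big(y+\frac{\theta(y)^2}2\Big)+\frac{\lambda^2\theta(y)^2}2\le\frac\beta4+k_0g(|y|)^2\quad\text{on }I=(-\alpha R,\alpha R). \tag{4.2}$$

For $y\in I$, define
$$\varphi=\begin{cases}\kappa\Phi+\kappa\min(\Phi,\Phi(y)),&|y|\ge1,\\ \kappa\Phi+\kappa'\big((1-|\cdot-y|)^+\big)^2,&|y|<1,\end{cases}$$
where $\kappa'>0$ is a small constant. All jumps of $\varphi'$ are downward, and the jump at $y$ has size at least $kg(|y|)$. Away from the jumps, (3.5) gives $\mathcal H\varphi\le\beta/2-k_0g(|\cdot|)^2$.

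Let $\ell_t^y$ be the occupation density of $r$ at $y$. Since $\rho=0$, the processes $r$ and $Z$ have zero covariation. By (4.2) and the Ito–Tanaka formula, for $\lambda'\in\{0,\lambda\}$ the process
$$\exp\big(\varphi(r_t)+\lambda'Z_t-\beta t+kg(|y|)\ell^y_t\big),$$
stopped at the exit time $T_I$ from $I$, is a supermartingale.

Let $\eta_u=\inf\{t:\ell^y_t>u\}$ and
$$\mu_{y,u}(dz)=E_y[e^{-\beta\eta_u};\ Z_{\eta_u}\in dz,\ \eta_u<T_I].$$
Since $r_{\eta_u}=y$, optional stopping yields
$$\int(1+e^{\lambda z})\mu_{y,u}(dz)\le2e^{-kg(|y|)u}. \tag{4.3}$$

*Step 2: time spent at low levels.* Put $a_1=0$ and
$$b_j=\inf\{t\ge a_j:|r_t|\ge\alpha R\},\qquad a_{j+1}=\inf\{t\ge b_j:|r_t|\le\alpha R/2\}.$$
Let $\ell^y_{(j)}$ be the occupation density at $y$ accumulated during $[a_j,b_j]\cap[0,\tau]$. Let $S$ be the first visit to $y$ in $[a_j,b_j)$, with $S=\infty$ if there is none.

If $\ell^y_{(j)}>u$, the path makes a loop from $y$ to $y$ inside $I$, which starts at $S$, accumulates density $u$ and ends before $\tau$. Apply the strong Markov property at both ends of this loop. With (3.8) and (4.3), we get
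$$P(\ell^y_{(j)}>u,\ Z_\tau>L)\le\int P(S<\tau,\ Z_\tau>L-z)\,\mu_{y,u}(dz)\le4e^{-kg(|y|)u}F_Z(L).$$
Integrate over $u>0$ and $y\in I$. Given $Z_\tau>L$, the expected length of $[a_j,b_j]\cap[0,\tau]$ is then at most
$$K\int_0^R\frac{dy}{g(y)}\le\frac{KR}{(1-p_0)\bar g}.$$

*Step 3: conclusion.* By (3.7), $P(b_j\le\tau)\le\exp(-j\kappa\alpha^2\Psi/4)$. This is $o(F(L))$ for some fixed $j$, so only boundedly many of the intervals matter. The time before $\tau$ spent outside all the intervals is at most $KA_\tau/R^2$, which is at most $KR/\bar g$ when $A_\tau\le NL$.

By Step 2, Markov's inequality and (3.6),
$$P(Z_\tau>L,\ \tau\le KR/\bar g)\ge F_Z(L)/2.$$
Hence $F_Z(L)\le2F(L-\beta KR/\bar g)$. Since $\lambda R/\bar g\to0$, (3.8) completes the proof. **Q.E.D.**

**Theorem 4.2** *Assume (H2) and $\rho=0$. Then, for large $L$,*
$$G(L)\le K\exp(K\bar g^5/R^3)F(L).$$
*In particular, if $g(y)=O(y^{3/5})$, then $V_U\le KJ_U(C^*)$ for all $U\in\mathcal U$.*

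**Proof.** Given $\tilde w$ and $\tau$, the variable $M_\tau$ is centered Gaussian with variance $A_\tau$. So $P(D_\tau>v)\le2F_Z(v)$ for all $v$. Put $h_t=\exp(-2\lambda(L-D_t)^+)$. By (3.8),
$$Eh_\tau=\int_0^\infty2\lambda e^{-2\lambda z}P(D_\tau>L-z)dz\le8F_Z(L).$$

Fix an admissible policy, and put $W=\log C_\tau-Z_\tau$. Since $w_1=\hat w$, it remains a Brownian motion when the whole path of $\tilde w$ is added to the filtration. So (2.5) gives
$$E\Big[\int_0^\infty C_te^{-Z_t}dt\,\Big|\,\tilde w\Big]\le1/\beta.$$
The process $h$ is a function of $\tilde w$. Since $dD_t/dt$ is bounded below, $h_{t'}\ge kh_t$ for $t\le t'\le t+1$. Therefore
$$E[e^Wh_\tau]\le E\sup_te^{-\beta t}h_t\le KEh_\tau\le KF_Z(L).$$

Put $s=16N\lambda^2L$ and
$$B=\{\log C_\tau>L,\ W>s,\ D_\tau\le L,\ A_\tau\le NL\}.$$
On $B$ we have $W+M_\tau+D_\tau>L$. For $\lambda\le1/8$, this gives
$$1\le e^{(1/2-2\lambda)(W-s)+2\lambda(W+M_\tau+D_\tau-L)}\le e^{-s/4}e^{W/2}e^{2\lambda M_\tau}h_\tau\quad\text{on }B.$$
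By the Cauchy–Schwarz inequality,
$$P(B)\le e^{-s/4}\big(E[e^Wh_\tau]\big)^{1/2}\big(e^{8N\lambda^2L}Eh_\tau\big)^{1/2}\le KF_Z(L).$$
Using (3.6) and (3.8), we obtain
$$P(\log C_\tau>L)\le P(B)+F_Z(L-s)+P(D_\tau>L)+P(A_\tau>NL)\le Ke^{\lambda s}F_Z(L).$$
By (2.8), $\lambda s\le K\bar g^5/R^3$. Lemma 4.1 and (2.4) finish the proof. **Q.E.D.**

## 5 Lower Bounds and Counterexamples

In this section we assume (H2) and show that the growth conditions in Section 4 are necessary. Put $\tilde M_t=\int_0^t\theta_s\,d\tilde w_s$ and $\hat M_t=\int_0^t\theta_s\,d\hat w_s$, so that $M=\rho\tilde M+\bar\rho\hat M$.

High consumption requires the noise $\tilde w$ to work against the restoring drift. The next lemma measures this effect.

**Lemma 5.1** *There is $k_1>0$ such that, for every $\delta>0$, the conditional probability given $Y_\tau>L$ of the event*
$$L/2\le A_\tau\le NL,\qquad\tilde M_\tau\le-k_1R^2,\qquad|\hat M_\tau|\le\delta R^2 \tag{5.1}$$
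*tends to 1 as $L\to\infty$.*

**Proof.** By (3.3) and (3.6), we may assume that $L/2\le A_\tau\le NL$, $\tau\le N\Psi$ and $\sup_{t\le\tau}|r_t|\le NR$. Ito's rule gives
$$\sigma_2\tilde M_t=\frac{\sigma_1}2(\theta_0^2-\theta_t^2)+\frac{\sigma_2^2t}{2\sigma_1}-\int_0^t\theta_sf(r_s)ds.$$
For $|y|\le NR$, condition (H2) and the monotonicity of $g(y)/y$ give
$$\theta(y)f(y)\ge k|y|g(|y|)-K\ge k\theta(y)^2\bar g/R-K.$$
Thus $\sigma_2\tilde M_\tau\le K\Psi-kR^2$. Since $\Psi=o(R^2)$, the bound on $\tilde M_\tau$ follows.

The variable $Y^\circ=Y_\tau-\bar\rho\hat M_\tau$ is a function of $(\tilde w,\tau)$. Given $(\tilde w,\tau)$, the variable $\hat M_\tau$ is centered Gaussian with variance $A_\tau$. In particular, $P(Y^\circ>v)\le2F(v)$. Split according to whether $|\hat M_\tau|>nR^2$. Since $R^4/L=\Psi$,
$$P(Y_\tau>L,\ A_\tau\le NL,\ |\hat M_\tau|>\delta R^2)\le2e^{-n^2\Psi/(2N)}+4e^{-\delta^2\Psi/(2N)}F(L-nR^2).$$
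For a large fixed $n$, the first term is $o(F(L))$. By (3.8), $F(L-nR^2)\le2e^{nK_0\bar g^2}F(L)$. Since $\bar g^2=o(\Psi)$, the second term is also $o(F(L))$. **Q.E.D.**

**Lemma 5.2** *There is a constant $n_0$ such that, for large $L$ and every $s\in(0,L]$, some $L'\in[L,n_0L]$ satisfies*
$$F(L')\ge\exp\Big(\frac{s\Psi(L)}{n_0L}\Big)F(L'+s).$$

**Proof.** By (2.8), $\Psi(n_0L)\ge n_0^{1/3}\Psi(L)$. By Lemma 3.4, we can fix $n_0$ so that $-\log F$ increases by at least $\Psi(L)$ on $[L,n_0L]$. Cover this interval by at most $n_0L/s$ consecutive intervals of length $s$, and choose one with the largest increase. **Q.E.D.**

The next lemma turns a gap between tails into a utility function.

**Lemma 5.3** *Let $L_n,\lambda_n,q_n$ be positive numbers with $\lambda_n\to0$. Let $\mathcal A$ be a family of nonnegative random variables, one of which exceeds 1 with positive probability, such that*
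$$P(\log X>L_n-z)\le q_ne^{\lambda_nz}\qquad(X\in\mathcal A,\ z\ge0,\ n\ge1). \tag{5.2}$$
*Let $X_n>0$ satisfy $P(\log X_n>L_n)/q_n\to\infty$. Then for each $\epsilon_0\in(0,1)$ there is $U_1\in\mathcal U$ such that $\log+U_1$ is $\epsilon_0$-logarithmic and*
$$\sup_{X\in\mathcal A}EU_1(X)\le2,\qquad\sup_nEU_1(X_n)=\infty.$$

**Proof.** Pass to a subsequence with $2\lambda_n\le\epsilon_0$ and $P(\log X_n>L_n)\ge4^nq_n$. With $\chi(v)=1/(1+e^{-v})$, define $U_1(0)=0$ and
$$U_1(e^v)=\sum_{n\ge1}\psi_n(v),\qquad\psi_n(v)=\frac{\chi(2\lambda_n(v-L_n))}{2^nq_n}.$$
Taking $z=L_n$ in (5.2) gives $e^{-\lambda_nL_n}\le Kq_n$. So $\psi_n(v)\le K2^{-n}e^{2\lambda_nv}$. Each derivative of $\chi$ is bounded by a multiple of $\chi$. Hence the series converges locally uniformly, together with all its derivatives.

Since $\chi(v)\le\min(1,e^v)$, for $X\in\mathcal A$ we have
$$E\chi(2\lambda_n(\log X-L_n))\le\int_0^\infty2\lambda_ne^{-2\lambda_nz}q_ne^{\lambda_nz}dz=2q_n.$$
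Thus $EU_1(X)\le2$. Since $\chi\ge1/2$ on $[0,\infty)$, we also have $EU_1(X_n)\ge2^{n-1}$.

For $U=\log+U_1$ and $c=e^v$, the bound $|\chi''|\le\chi'$ gives
$$\Big|1+\frac{cU''(c)}{U'(c)}\Big|=\frac{|\sum\psi_n''(v)|}{1+\sum\psi_n'(v)}\le\frac{\sum2\lambda_n\psi_n'(v)}{1+\sum\psi_n'(v)}\le\epsilon_0.$$
Each $\psi_n'$ vanishes at $\pm\infty$, and $\lambda_n\to0$. So the last quotient tends to 0 as $v\to\pm\infty$. **Q.E.D.**

The term $\log c$ causes no difficulty below. Since $EA_\tau<\infty$, (2.3) and (2.6) give
$$\sup_{|\epsilon|\le1}E|\log C^\epsilon_\tau|<\infty,\qquad\sup_CE\log^+C_\tau\le EY_\tau^++1<\infty. \tag{5.3}$$
Also $e^{-\beta T}EA_T\le E[A_\tau;\tau>T]\to0$. So the policies $C^\epsilon$ belong to the smaller admissible class used in [P, (2.11)].

**Theorem 5.1** *Assume (H2). Put $p_*=1/3$ if $\rho\ne0$, and $p_*=3/5$ if $\rho=0$.*

*(a) If $g(y)=O(y^{p_*})$, then $V_U\le KJ_U(C^*)$ for all $U\in\mathcal U$.*

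*(b) Otherwise there is no such constant. Moreover, for every $\epsilon_0\in(0,1)$ there are an $\epsilon_0$-logarithmic $U$ and a sequence $\epsilon_n\to0$ such that*
$$|J_U(C^*)|<\infty,\qquad V_U=\sup_nJ_U(C^{\epsilon_n})=\infty.$$

**Proof.** Part (a) is contained in Theorems 4.1 and 4.2. For (b), put $\Delta=\bar g^3/R$ if $\rho\ne0$, and $\Delta=\bar g^5/R^3$ if $\rho=0$. We claim that for each large $L$ there are $L''\ge L$ and $\epsilon=\epsilon(L)\to0$ such that
$$P(\log C_\tau^\epsilon>L'')\ge ke^{k\Delta}F(L''). \tag{5.4}$$
In the proof of this claim, $R$, $\bar g$ and $\Psi$ are evaluated at $L$.

*The case $\rho\ne0$.* Apply Lemma 5.1 at any level $L'\in[L,n_0L]$, with $\delta=k_1|\rho|/2$. With probability at least $F(L')/2$,
$$Y_\tau>L',\qquad A_\tau\le Nn_0L,\qquad-\operatorname{sgn}(\rho)M_\tau\ge k_1|\rho|R^2/2.$$
Take $\epsilon=-a\operatorname{sgn}(\rho)R^2/L$, where $a=k_1|\rho|/(2Nn_0)$. On this event,
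$$\epsilon M_\tau-\tfrac12\epsilon^2A_\tau\ge s,\qquad s\equiv ak_1|\rho|\Psi/4.$$
By (2.3), $P(\log C^\epsilon_\tau>L'+s)\ge F(L')/2$. Choose $L'$ by Lemma 5.2, and put $L''=L'+s$. Since $\Psi^2/L=\Delta$, this gives (5.4).

*The case $\rho=0$.* Let $0<\epsilon<1$, and let $\zeta$ be an independent standard normal variable. Conditioning on $(\tilde w,\tau)$ shows that $\log C^\epsilon_\tau$ has the same law as
$$Y_\tau-\tfrac12\epsilon^2A_\tau+\sqrt{(2\epsilon+\epsilon^2)A_\tau}\;\zeta.$$
Put $s=\epsilon^2L$, and choose $L'$ by Lemma 5.2. By Lemma 5.1, with probability at least $F(L')/2$ we have $Y_\tau>L'$ and $L/2\le A_\tau\le Nn_0L$. If also $\zeta\ge(1+Nn_0)\sqrt{\epsilon^3L}$, the displayed variable exceeds $L''=L'+s$. Hence
$$P(\log C^\epsilon_\tau>L'')\ge k\exp\big(\epsilon^2\Psi/n_0-K\epsilon^3L\big)F(L'').$$
Take $\epsilon=a\Psi/L$ with a small fixed $a>0$. Since $\Psi^3/L^2=\Delta$, this gives (5.4).

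Under the hypothesis of (b), $\Delta\to\infty$ along some sequence of levels $L\to\infty$. So $G/F$ is unbounded, and (2.4) gives the first assertion.

Let $L_n$ and $\epsilon_n$ be the corresponding values of $L''$ and $\epsilon$. By (3.8) and (5.4), Lemma 5.3 applies with
$$\mathcal A=\{C^*_\tau\},\qquad q_n=2F(L_n),\qquad\lambda_n=\lambda(L_n),\qquad X_n=C_\tau^{\epsilon_n}.$$
By (5.3), $U=\log+U_1$ has the required properties. **Q.E.D.**

**Theorem 5.2** *Assume (H2) with $g$ unbounded. For any $-1\le\rho_1<\rho_2\le1$ and $\epsilon_0\in(0,1)$, there is an $\epsilon_0$-logarithmic utility whose value is infinite for $\rho=\rho_1$ and finite for $\rho=\rho_2$. There is also a member of $\mathcal U$ with this property.*

**Proof.** Build both markets from the same $(\tilde w,\hat w,\tau)$, and mark their quantities by the indices 1 and 2. Then
$$Y^{(1)}_\tau-Y^{(2)}_\tau=(\rho_1-\rho_2)\tilde M_\tau+(\bar\rho_1-\bar\rho_2)\hat M_\tau.$$
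Apply Lemma 5.1 in market 2, with $\delta=k_2\equiv k_1(\rho_2-\rho_1)/2$. For all large $L$,
$$F_1(L+k_2R(L)^2)\ge F_2(L)/2. \tag{5.5}$$

Put $s=k_2R(L)^2/2=o(L)$. Choose $L'$ by Lemma 5.2 in market 2, and put $L''=L'+s$. Use (5.5) at the level $L'$. Since $R(L')\ge R(L)$ and $R^2\Psi/L=\bar g^2$,
$$F_1(L''+s)\ge\tfrac12F_2(L')\ge\tfrac12e^{k\bar g^2}F_2(L'').$$

On the other hand, $-\log F_2(L'')\le K\Psi(L)\le s$ for large $L$. By (2.7) and (3.8) in market 2,
$$G_2(L''+s-z)\le F_2(L''-z)+e^{-s}\le3e^{\lambda(L'')z}F_2(L''),\qquad z\ge0.$$

Since $\bar g\to\infty$, Lemma 5.3 applies along any sequence $L\to\infty$, with $L_n=L''+s$, $q_n=3F_2(L'')$ and $\lambda_n=\lambda(L'')$. Here $\mathcal A$ consists of all admissible $C_\tau$ in market 2, and every $X_n$ equals $C^*_\tau$ in market 1. By (5.3), both $U_1$ and $\log+U_1$ have the stated property. **Q.E.D.**

Theorems 4.1(b), 5.1 and 5.2 with $g(y)=\max(1,y)^p$ give the table in Section 1.

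## 6 Linear Drifts: Explicit Tests

In this section $f(r)=c_1r$ with $c_1\ge0$. These rates are not mean-reverting, and they satisfy (H1) with $g=1$.

**Theorem 6.1** *Let $U\in\mathcal U$, $\beta>0$ and $|\rho|\le1$.*

*(a) If $c_1>0$, then $V_U<\infty$ if and only if*
$$\int_1^\infty U(e^L)L^{-1-\beta/(2c_1)}dL<\infty.$$

*(b) If $c_1=0$, then $V_U<\infty$ if and only if*
$$\int_0^\infty U(e^{s^3})e^{-\nu s}ds<\infty,\qquad\nu=\frac32\Big(\frac{\pi^2\beta^2\sigma_1^2}{2\sigma_2^2}\Big)^{1/3}.$$

**Proof.** By (4.1), it suffices to find $P(A_\tau>2L)$ up to constant factors for large $L$.

(a) Write $r_t=e^{c_1t}\xi_t$, where $\xi$ is a Gaussian martingale with bounded variance. Then $A_t\le Ke^{2c_1t}(1+\sup_s\xi_s^2)$, and the last factor has moments of all orders. With positive probability, $|\xi_t|\ge1$ for all $t\ge1$. On that event, $A_t\ge ke^{2c_1t}$ for all $t$ beyond a fixed time. Since $\tau$ is independent, $P(A_\tau>2L)\asymp L^{-\beta/(2c_1)}$.

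(b) The rate hits every point, and $A$ is nondecreasing. By the strong Markov property, changing $r_0$ changes $P(A_\tau>2L)$ by at most a constant factor. So take $r_0=b$.

By scaling and the Karhunen–Loève expansion, $A_t$ has the law of $(\sigma_2t/\sigma_1)^2\Xi$, where
$$\Xi=\sum_{j\ge1}\frac{4\zeta_j^2}{\pi^2(2j-1)^2}$$
and the $\zeta_j$ are independent standard normal variables. The sum over $j\ge2$ has exponential moments of every order below $9\pi^2/8$. Conditioning on it gives $P(\Xi>z)\asymp(1+z)^{-1/2}e^{-\pi^2z/8}$ for $z\ge0$.

Put $l=L^{1/3}$ and $t=lv$. Laplace's method gives
$$P(A_\tau>2L)\asymp l\int_0^\infty\Big(1+\frac l{v^2}\Big)^{-1/2}\exp\Big[-l\Big(\beta v+\frac{\pi^2\sigma_1^2}{4\sigma_2^2v^2}\Big)\Big]dv\asymp e^{-\nu l}.$$
**Q.E.D.**

**Remark 6.1** *For $U=\log^+$, the test in (a) reads $\beta>2c_1$. By (3.2), $EY_\tau^-<\infty$. So for this drift the log utility value in (2.2) is infinite when $\beta\le2c_1$, and the discount condition of [P] is exact.*

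## 7 Extensions and Open Questions

Three limits of these results should be noted.

First, the constant in (2.4) is uniform in the utility and the initial wealth, but it may depend on the market and on $r_0$. It compares expected utilities and does not by itself bound the loss in certainty equivalent.

Second, the lower bounds use the two-sided condition (H2). For drifts that oscillate between different orders of growth, Theorem 4.1 still gives sufficient conditions, but we have no exact criterion. Linear mean reversion, as in the Vasicek model, is outside Definition 2.2.

Third, Lemmas 3.1 and 4.1 use the fact that a one-dimensional diffusion returns to its starting point immediately. It remains open whether the exponents $1/3$ and $3/5$ persist when there are several state variables.
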